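# When Should a Half-Duplex Buffered Relay Have Priority? Exact Conditions for Delay Optimality

Claude

*Autonomous unpublished manuscript*

*Abstract*—The buffered decode-and-forward (BDF) protocol of Chen, Lau, Zhang and Qiu lets a half-duplex cognitive relay forward whenever it can. We determine when this priority is delay optimal. Buffers are infinite, the ON/OFF link states are i.i.d. over slots, and competing protocols may observe both links. Suppose that the source-relay and relay-destination links are independent, with ON probabilities $p,q\in(0,1)$. At any supportable Bernoulli load, BDF minimizes the mean delay if and only if $(p/q)^2-p/q\ge 1/(1-q)$. It stochastically minimizes the backlog, at all times and for all arrival sequences, if and only if $q<1/2$ and $p/q\ge(3-4q)/(1-q)$. As $q\to0$, the two critical ratios tend to the *golden ratio* and to *three*. Both criteria extend to correlated links. We also find in closed form the smallest relay backlog from which priority can be granted without increasing the mean delay. Finally, for independent links, we prove that the decoupling approximation used to analyze BDF is exact. This gives the minimum delay explicitly wherever BDF is optimal.

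## I. INTRODUCTION

A buffer lets a cognitive relay use one hop while primary users (PUs) block the other. When both hops are available, a half-duplex relay must choose between them. The BDF protocol of Chen, Lau, Zhang and Qiu [1] always chooses the relay-destination (RD) link. This delivers a packet at once, but it gives up a source-relay (SR) opportunity and may leave the relay empty when the RD link next opens. The analysis in [1] takes this priority as given. We ask for which links it is the right choice.

For links that are always available, downstream priority is delay optimal [2]. For random links and a saturated source, throughput-optimal link selection was found in [3], [4]. Cui, Lau and Yeh [5] showed that a threshold rule is asymptotically delay optimal as the slot length vanishes, and [4] notes that the structure of the exact optimum was unknown.

The closest exact results concern tandem queues with two dedicated servers and one flexible server, which corresponds to our slots with both links ON. Switching curves were established for systems without arrivals in [6]–[8], and with arrivals but no dedicated upstream server in [9]. The strict priority rules in [8] require one dedicated server to be absent. These papers allow different holding costs at the two stations. We treat delay only, but allow arrivals and all three kinds of service opportunity.

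In this paper, we give necessary and sufficient conditions for the optimality of relay priority. For the mean delay, the answer is an explicit *priority level* $K$, which does not depend on the load. Forwarding whenever the relay holds at least $k$ packets is compatible with optimality exactly when $k\ge K$. A second, stricter condition characterizes stochastic optimality. For independent links, we also obtain the exact delay distribution of BDF.

Propagating inequalities through a dynamic program is a standard method [10], [11]. The additions needed here are two inequalities that involve the link probabilities, (C2) and (D2) below, and the matching converses.

## II. SYSTEM MODEL

### A. Assumptions for the Links

A link is ON in a slot if it is neither blocked by a PU nor in outage. The pair of link states is i.i.d. over slots. The two states may be correlated within a slot, as happens when one PU can block both links. Let
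$$s=\Pr\{\text{only SR ON}\},\quad r=\Pr\{\text{only RD ON}\},\quad m=\Pr\{\text{both ON}\},$$
and $n=1-s-r-m$. We assume $s,r,m>0$ throughout. The ON probabilities are $p=s+m$ and $q=r+m$, so $p+r=q+s$. The queueing model of [1] is the independent case, in which $s=p(1-q)$ and $r=q(1-p)$.

### B. Queue Dynamics and Delay

The state $z(t)=(x,y)\in\mathbb Z_{\ge0}^2$ lists the source and relay queue lengths at the end of slot $t$. The backlog is $Q(t)=x+y$. In each slot, one of the following *admissible moves* is made:

- stay idle;
- move to $(x-1,y+1)$, if SR is ON and $x\ge1$;
- *forward*, that is, move to $(x,y-1)$, if RD is ON and $y\ge1$.

Then $X(t)$ packets join the source. Arrival processes are always assumed to be bounded in each slot and independent of the links. For Bernoulli arrivals of rate $\lambda$ and an empty start, we define the mean delay through Little's law, as in [1]:
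$$\overline W=\limsup_{T\to\infty}\frac1{\lambda T}\sum_{t<T}\mathbb E\,Q(t).$$

### C. Supportable Rates

Each packet needs one SR slot and a different RD slot. Hence no protocol supports a rate above
$$\lambda_{\max}=\min\{p,\ q,\ (q+s)/2\}.$$
Below, $C$ denotes a constant that does not depend on the state.

*Property 1:* For Bernoulli arrivals with $\lambda<\lambda_{\max}$, there is a protocol whose expected accumulated backlog, from $(x,y)$ until the system empties, is at most $C(1+(x+y)^2)$.

*Proof:* Assign each slot with both links ON to one link by a biased coin. The bias can be chosen so that the links receive slots with probabilities $p',q'>\lambda$. The drift of $Q^2$ is at most $-2(q'-\lambda)Q+2x+1$, and that of $x^2$ is at most $-2(p'-\lambda)x+1$. So $Q^2+x^2/(p'-\lambda)$ has drift at most $-(q'-\lambda)Q$ outside a finite set.

From that set, $(0,0)$ is reached in boundedly many slots with probability bounded below. The expected number of visits to the set before emptying is therefore bounded. Summing the drift proves the claim. ∎

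## III. PROTOCOL DESCRIPTIONS

A *protocol* is any rule, possibly randomized, that chooses a move from the past history and both current link states. It is *non-idling* if it transmits whenever it can. A slot is *contested* if both transmissions are admissible.

**BDF Protocol:** The non-idling protocol that forwards in every contested slot [1].

**Level-$k$ Protocols:** For an integer $k\ge1$, these are the non-idling protocols whose choice in a contested slot depends only on $(x,y)$, and which forward whenever $y\ge k$. Their choices for $y<k$ are unrestricted. BDF is the only level-1 protocol.

We define the priority level by
$$K=\begin{cases}\left\lceil \ln\dfrac{(p-q)(q+s)}{p(s-q)}\Big/\ln\dfrac pr\right\rceil,& q<s,\\[2mm] \infty,& q\ge s.\end{cases}\tag{1}$$

## IV. ANALYSIS OF DELAY OPTIMALITY

### A. The One-Slot Operators

For a function $g$ on the states, put $\mathcal Ag(x,y)=g(x+1,y)$. Let $\mathcal Tg(z)$ be the expectation, over the link states, of the minimum of $g(w)$ over admissible moves $z\to w$. The operator $\mathcal T$ is order preserving, superadditive and positively homogeneous. Define
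$$\begin{aligned}\alpha(x,y)&=g(x,y)-g(x-1,y+1),&&x\ge1,\\ \beta(x,y)&=g(x,y)-g(x,y-1),&&y\ge1,\\ \nu(x,y)&=g(x,y)-g(x-1,y),&&x\ge1,\end{aligned}$$
with $\alpha(0,y)=\beta(x,0)=0$. Thus $\alpha$ and $\beta$ are the savings from an SR move and an RD move. For $x\ge1$,
$$\nu(x,y)=\alpha(x,y)+\beta(x-1,y+1)=\beta(x,y)+\alpha(x,y-1),\tag{2}$$
where the second equality requires $y\ge1$.

Call $g$ *monotone* if $\alpha,\beta\ge0$. Equivalently, $g(x',y')\le g(x,y)$ whenever $x'\le x$ and $x'+y'\le x+y$. Both $\mathcal A$ and $\mathcal T$ preserve monotonicity. For $\mathcal T$, let the smaller state copy the move of the larger one, idling if the required queue is empty. Both order relations then survive.

For monotone $g$, put $g_1=g-\alpha$, $g_2=g-\beta$ and $g_3=\min\{g_1,g_2\}$. Then
$$\mathcal Tg=ng+sg_1+rg_2+mg_3=g-\Gamma,\qquad \Gamma=\max\{p\alpha+r\beta,\ s\alpha+q\beta\}.\tag{3}$$
Write $\alpha_i,\beta_i$ for the differences of $g_i$. For $x,y\ge1$, direct substitution gives
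$$\begin{aligned}\alpha_1(x,y)&=\alpha(x-1,y+1),&\alpha_1(x,0)&=\alpha(x-1,1),\\ \alpha_2(x,y)&=\alpha(x,y-1),&\alpha_2(x,0)&=\alpha(x,0)+\beta(x-1,1),\\ \beta_1(x,y)&=\beta(x-1,y+1),&\beta_1(0,y)&=\beta(0,y),\\ \beta_2(x,y)&=\beta(x,y-1),&\beta_2(0,y)&=\beta(0,y-1).\end{aligned}\tag{4}$$

Now consider minimizing $\mathbb E\sum_{t=1}^Tc_t(Q(t))$. Given the arrivals before slot $t$, the optimal remaining cost $h_t$ satisfies
$$h_t=\mathcal Tg^{(t)},\qquad g^{(t)}=\mathbb E\big[\mathcal A^{X(t)}(c_t+h_{t+1})\,\big|\,X(1),\dots,X(t-1)\big],\tag{5}$$
with $h_{T+1}=0$. Any convex cone of monotone functions that contains the costs and is closed under $\mathcal A$ and $\mathcal T$ therefore contains every $g^{(t)}$. It is then optimal to be non-idling, and to forward in a contested slot exactly when $\beta\ge\alpha$ for $g^{(t)}$.

### B. Analysis for Convex Costs

Assume $q\le s$ in this subsection. Let $\mathcal C$ consist of the functions $g$ such that:

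- (C1) $g$ is monotone;
- (C2) $\Gamma(x,y)\le q\,\nu(x,y)$ for $x\ge1$;
- (C3) $\alpha$ and $\beta$ are nondecreasing in $x$.

Condition (C2) says that one optimally used slot is worth no more than deleting a source packet with probability $q$.

The set $\mathcal C$ is a convex cone, closed under $\mathcal A$ and under pointwise limits. It contains $c(x+y)$ for every convex nondecreasing $c$, since then $\alpha=0$ and $\Gamma=q\beta$.

*Property 2:* If $g\in\mathcal C$, then $\mathcal Tg\in\mathcal C$.

*Proof:* We have already checked (C1).

For (C2), let $e(x,y)=(x-1,y)$ for $x\ge1$, and $e(0,y)=(0,(y-1)^+)$. For monotone $g$, (C2) is equivalent to
$$\mathcal Tg\ge(1-q)g+q\,g\circ e,\tag{6}$$
because the two sides agree when $x=0$.

Fix $z$ with $x\ge1$. If $z\to w$ is admissible, then $e(z)\to e(w)$ is admissible under the same link states. Indeed, it is the same move, except that an SR move at $x=1$ becomes the idle move. Hence $\mathcal T(g\circ e)(z)\ge(\mathcal Tg)(e(z))$. Applying $\mathcal T$ to (6) gives
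$$\mathcal T(\mathcal Tg)(z)\ge(1-q)\mathcal Tg(z)+q\,(\mathcal Tg)(e(z)),$$
which is (C2) for $\mathcal Tg$.

For (C3), note that (C2), (2) and (3) give $s\alpha(x,y)\le q\alpha(x,y-1)$ for $x,y\ge1$. Since $q\le s$, it follows using (2) that
$$\alpha(x,y)\le\alpha(x,y-1),\qquad \beta(x,y)\le\beta(x-1,y+1).\tag{7}$$
Together with (C3), the second inequality shows that $\beta$ is nondecreasing in $y$. From (4) we now read off that $\alpha_1,\alpha_2,\beta_1,\beta_2$ are nonnegative and nondecreasing in $x$, and that
$$\alpha_1\le\alpha\le\alpha_2,\qquad \beta_2\le\beta\le\beta_1 .$$

For $a\le b$, the median of $a,t,b$ equals $\min\{b-t,0\}+\max\{t,a\}$. Taking differences of $g_3=g-\max\{\alpha,\beta\}$ therefore gives
$$\begin{aligned}\alpha_3(x,y)&=\operatorname{med}\{\alpha_1(x,y),\ \beta(x-1,y+1),\ \alpha_2(x,y)\},&&x\ge1,\\ \beta_3(x,y)&=\operatorname{med}\{\beta_2(x,y),\ \alpha(x,y-1),\ \beta_1(x,y)\},&&y\ge1.\end{aligned}$$
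All the arguments are nonnegative and nondecreasing in $x$. Thus $g_1,g_2,g_3$ satisfy (C3), and by (3) so does $\mathcal Tg$. ∎

We next bound the value of an SR move. Define
$$d_0=q/p,\qquad d_y=(m+rd_{y-1})/p\quad(y\ge1).$$
We claim that for $g\in\mathcal C$ and $x\ge1$,
$$\alpha(x,y)\le d_y\,\nu(x,y)\le d_y\,\nu(x,y+1).\tag{8}$$
The second inequality holds because $\nu(x,y+1)-\nu(x,y)=\beta(x,y+1)-\beta(x-1,y+1)\ge0$. The first is (C2) when $y=0$. For $y\ge1$ it follows by induction, since (C2) and (2) give $p\alpha(x,y)\le m\nu(x,y)+r\alpha(x,y-1)$.

By (2) and (8), for $x,y\ge1$,
$$\beta(x,y)-\alpha(x,y)\ge(1-d_{y-1}-d_y)\,\nu(x,y).\tag{9}$$
Solving the recursion gives $d_{y-1}=[m+(p-q)(r/p)^y]/(p-r)$. Hence
$$p(1-d_{y-1}-d_y)=s-(q+s)d_{y-1}=\frac{p(s-q)-(p-q)(q+s)(r/p)^y}{p-r}.\tag{10}$$
This quantity is nonnegative exactly when $y\ge K$. The middle expression at $y=1$ shows that $K=1$ if and only if
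$$q(q+s)\le ps.\tag{11}$$
Since $q+s>p$, condition (11) forces $q<s$. So the last equivalence holds for all link parameters.

Finally, $\beta-\alpha$ is nondecreasing in $y$, by (7) and the sentence after it. Applying these facts to (5) proves the following.

*Theorem 1:* Let $q\le s$. For any arrival process, any finite horizon and any convex nondecreasing costs $c_t$, some non-idling optimal protocol forwards in a contested slot exactly when $y$ reaches a threshold. The threshold may depend on $t$, $x$ and the past arrivals, but it never exceeds $K$. In particular, if (11) holds, BDF is optimal for all these problems simultaneously.

*Remark 1:* Deterministic arrival sequences are included. Under (11), even advance knowledge of the traffic does not help a competitor.

### C. Analysis for the Mean Delay

We now show that $K$ cannot be lowered at any load. Let the link parameters be arbitrary, and let the arrivals be Bernoulli with $0<\lambda<\lambda_{\max}$.

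**Optimality Equation:** We use the vanishing discount method [12]. Put $\mathcal A_\lambda=(1-\lambda)I+\lambda\mathcal A$. The optimal discounted backlog solves $V_\delta=Q+\delta\mathcal T\mathcal A_\lambda V_\delta$ and is the limit of value iteration from zero. It is therefore monotone, and it lies in $\mathcal C$ if $q\le s$.

Property 1 gives $0\le V_\delta-V_\delta(0,0)\le C(1+Q^2)$. The equation at $(0,0)$ then bounds $(1-\delta)V_\delta(0,0)$. Along a subsequence $\delta\uparrow1$, these two quantities converge to limits $h$ and $J$. Each state has finitely many successors, so
$$h+J=Q+\mathcal Tg,\qquad g=\mathcal A_\lambda h,\qquad 0\le h\le C(1+Q^2).\tag{12}$$
Both $h$ and $g$ are monotone, and $g\in\mathcal C$ if $q\le s$. For the rest of this subsection, $\alpha,\beta,\nu,\Gamma$ refer to this $g$.

The upper limit of Abel means is at most that of Cesàro means, so every protocol has $\lambda\overline W\ge J$. For a stationary protocol, let $R(z)\ge0$ be the expected value of $g$ after its move, minus $\mathcal Tg(z)$. Then (12) gives
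$$\sum_{t<T}\mathbb EQ(t)+\mathbb Eh(z(T))=h(z(0))+TJ+\sum_{t<T}\mathbb ER(z(t)).\tag{13}$$
Let $\pi^*$ be the non-idling protocol that forwards in contested slots exactly when $\beta\ge\alpha$. It has $R=0$, so it is optimal. If $K<\infty$, then (9) shows that it is a level-$K$ protocol.

Conversely, suppose that some level-$k$ protocol is optimal. Its chain is irreducible, because $s,r>0$ and $0<\lambda<1$. Its average backlog is finite, so it has a stationary law $\varpi$ with finite mean.

From an empty start, $\Pr\{z(T)=z\}\le\varpi(z)/\varpi(0,0)$ and $Q(T)\le T$. Dominated convergence gives $\mathbb EQ(T)^2/T\to0$, and hence $\mathbb Eh(z(T))/T\to0$. Since $\varpi$ charges every state, (13) forces $R\equiv0$. Therefore
$$\beta(x,y)\ge\alpha(x,y)\qquad\text{for all }x\ge1,\ y\ge k.\tag{14}$$
We show that (14) is impossible for $k<K$.

**Averaging over Long Source Queues:** For a sequence $\varepsilon_j\downarrow0$, write
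$$\langle f\rangle=\lim_j\varepsilon_j^2\sum_{x\ge1}(1-\varepsilon_j)^xf(x),$$
so that $\langle1\rangle=0$ and $\langle x\rangle=1$. By (12), we can choose the sequence so that
$$N=\lim_j\varepsilon_j^3\sum_{x\ge1}(1-\varepsilon_j)^xh(x,0)$$
exists and is finite.

For fixed $y$, this limit is unchanged if $h(x,0)$ is replaced by $h(x+y+1,0)$. It is then also unchanged for any $F(x)$ between the two, such as $g(x,y)$ or $h(x+1,y)$. Summation by parts gives $\langle F(x)-F(x-1)\rangle=N$ for such $F$.

Equation (12) can be written as $\Gamma=x+y-J+\lambda[h(x+1,y)-h(x,y)]$. Thus, for every $y$,
$$\langle\nu(\cdot,y)\rangle=N,\qquad\langle\Gamma(\cdot,y)\rangle=1+\lambda N.$$
By (2), each of $\alpha,\beta,\Gamma$ lies in $[0,\nu]$, so $N>0$. Put $\mu=\lambda+1/N$, so that $\langle\Gamma\rangle=\mu N$. After passing to a subsequence, $\langle\alpha(\cdot,y)\rangle=a_yN$ for all $y$, with $a_y\in[0,1]$. By (2) and (3),
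$$\mu\ge sa_y+q(1-a_{y-1}),\qquad y\ge1.\tag{15}$$
For $y\ge k$, (14) gives equality in (15), and also
$$a_{y-1}+a_y\le1.\tag{16}$$

**Case I ($q\le s$):** By (15), $sa_y\le sa_{y-1}-(q-\mu)$ for all $y\ge1$. Since $a_y\ge0$, this forces $\mu\ge q$. By (C2), $\Delta=q\nu-\Gamma$ is nonnegative. So $\mu=q$ and $\langle\Delta(\cdot,y)\rangle=0$.

We claim that $a_y=d_y$ for $y<K$. This holds for $y=0$, since $\Gamma(x,0)=p\alpha(x,0)$. Let $1\le y<K$ and suppose that $a_{y-1}=d_{y-1}$. By (8), the function $E(x)=d_{y-1}\nu(x,y)-\alpha(x,y-1)$ is nonnegative, and $\langle E\rangle=0$. Solving $\Gamma=q\nu-\Delta$ for $\alpha$ at $(x,y)$ gives
$$\alpha=\min\Big\{d_y\nu-\frac{rE+\Delta}{p},\ \ \frac qs\,d_{y-1}\nu-\frac{qE+\Delta}{s}\Big\}.$$
By (10),
$$\frac qs\,d_{y-1}-d_y=\frac{m\,[(q+s)d_{y-1}-s]}{ps}>0.$$
Hence $d_y\nu-(E+\Delta)/s\le\alpha\le d_y\nu$, and averaging proves the claim.

If $k<K$, we obtain $a_{k-1}+a_k=d_{k-1}+d_k>1$, contradicting (16).

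**Case II ($q>s$):** Equality in (15) gives $s(a_{y+1}-a_y)=q(a_y-a_{y-1})$ for $y\ge k$. Boundedness forces $a_y$ to equal a constant $a$ for $y\ge k-1$. By (16), $a\le1/2$, so
$$\mu=q-(q-s)a\ge(q+s)/2.\tag{17}$$

On the other hand, (14) makes $\pi^*$ a level-$k$ protocol. Run it from $(x,0)$. The relay queue has drift at most $s-q$ when $y\ge k$, and at most $1$ otherwise. Since this queue is nonnegative, the expected number of times $t<T$ with $y<k$ is at least $(q-s)T/2$.

After each such time, with probability $r^k$, only RD is ON in each of the next $k$ slots. The last of these slots then carries no transmission. So the expected number of transmissions in $T$ slots is at most
$$(q+s)T-r^k(q-s)(T-k)/2.$$
At most half of the transmissions are deliveries, because the relay starts empty. Consequently $\mathbb EQ(t)\ge x-(\mu'-\lambda)t-C$ for some $\mu'\in(\lambda,(q+s)/2)$ that does not depend on $x$.

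Taking $T=\lfloor x/(\mu'-\lambda)\rfloor$ in (13) yields
$$h(x,0)\ge\frac{x^2}{2(\mu'-\lambda)}-O(x).$$
Thus $N\ge1/(\mu'-\lambda)$, that is, $\mu\le\mu'$. This contradicts (17), and we have proved the following.

*Theorem 2:* Let the arrivals be Bernoulli with any rate $0<\lambda<\lambda_{\max}$. Some level-$k$ protocol minimizes the mean delay over all protocols if and only if $k\ge K$. In particular, BDF is optimal at every such load if $q(q+s)\le ps$, and at none of them otherwise.

### D. Analysis for Deadlines

Deadline probabilities correspond to nonconvex costs, so they need a different cone. Assume that
$$q<s\qquad\text{and}\qquad p(q+s)\ge4qs.\tag{18}$$
Put $\ell_y=(q+s)+(s-q)y>0$ and $\gamma=\beta-\alpha$. Let $\mathcal D$ consist of the monotone functions such that, for $x,y\ge1$:

- (D1) $\gamma(x,y)\ge0$;
- (D2) $q\,\ell_{y+1}\,\alpha(x,y-1)\ge s\,\ell_{y-1}\,\alpha(x-1,y+1)$.

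This convex cone is closed under $\mathcal A$. It contains $c(x+y)$ for *every* nondecreasing $c$, since then $\alpha=0$.

*Property 3:* Under (18), if $g\in\mathcal D$, then $\mathcal Tg\in\mathcal D$.

*Proof:* Primes denote differences of $\mathcal Tg$. By (D1),
$$\mathcal Tg=ng+sg_1+qg_2-m\alpha\mathbf 1\{y=0\}.$$
So (4) gives, for $x,y\ge1$,
$$\begin{aligned}\alpha'(x,y)&=n\alpha(x,y)+s\alpha(x-1,y+1)+q\alpha(x,y-1),\\ \beta'(x,y)&=n\beta(x,y)+s\beta(x-1,y+1)+q\beta(x,y-1)+m\alpha(x,0)\mathbf 1\{y=1\},\\ \alpha'(x,0)&=(n+r)\alpha(x,0)+s\alpha(x-1,1)+q\beta(x-1,1).\end{aligned}\tag{19}$$
For $y\ge2$, (D1) for $\mathcal Tg$ is immediate. For $y=1$, using (2),
$$\gamma'(x,1)=(n+s)\gamma(x,1)+(p-q)\alpha(x,0)-s\alpha(x-1,2).$$
By (D2) and (18),
$$s\alpha(x-1,2)\le\frac{q(3s-q)}{q+s}\,\alpha(x,0)\le(p-q)\alpha(x,0).$$
Hence $\gamma'(x,1)\ge0$.

Condition (D2) is trivial for $x=1$. Let $x\ge2$, $y\ge1$ and $B=\alpha(x-1,y)$. Use (19), (D2) at $(x-1,y+1)$, and the linearity of $\ell$ to obtain
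$$\alpha'(x-1,y+1)\le n\alpha(x-1,y+1)+2q\,\ell_{y+1}B/\ell_y.\tag{20}$$
Similarly,
$$\alpha'(x,y-1)\ge n\alpha(x,y-1)+2s\,\ell_{y-1}B/\ell_y.\tag{21}$$
For $y\ge2$, (21) follows from (D2) at $(x,y-1)$. For $y=1$, it follows from the last line of (19), from (D1), and from $2s\ell_0/\ell_1=q+s$.

Multiply (21) by $q\ell_{y+1}$ and (20) by $s\ell_{y-1}$, and subtract. The terms in $B$ cancel. What remains is $n$ times the slack in (D2) at $(x,y)$, which is nonnegative. ∎

By (5), BDF therefore minimizes $\Pr\{Q(T)>j\}$ for all $T$ and $j$ whenever (18) holds.

**Necessity:** Suppose that BDF has this property for all initial states and arrival processes. Then it also minimizes the mean delay, so $q<s$ by Theorem 2.

Now take no arrivals. Emptying $(x,y)$ requires at least $2x+y$ slots. Let $u(x,y)$ be the probability that BDF needs exactly that many. For $x\ge1$,
$$u(x+1,0)=p\,[\,q\,u(x,0)+s\,u(x-1,2)\,].$$
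We must have $u(x-1,2)\le u(x,0)$. Otherwise, from $(x,1)$, using SR in a contested first slot and then following BDF would be more likely to empty the system in $2x+1$ slots. Hence
$$u(x+1,0)\le p(q+s)\,u(x,0).$$

In the runs counted by $u(x,0)$, the relay queue traces a Dyck path of length $2x$. Every such path has probability at least $(qs)^x$, so
$$u(x,0)\ge\frac1{x+1}\binom{2x}{x}(qs)^x.$$
Comparing exponential growth rates gives $4qs\le p(q+s)$. We have proved the following.

*Theorem 3:* BDF stochastically minimizes $Q(T)$ over all protocols, for every $T$, initial state and arrival process, if and only if (18) holds.

*Remark 2:* Fix an arrival sequence and serve both queues first-in-first-out (FIFO). A given packet has left by slot $T$ exactly when $Q(T)$ is at most the number of packets that have arrived behind it. So under (18), BDF minimizes the probability that each packet misses each deadline, among all FIFO protocols.

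## V. ANALYSIS OF THE MINIMUM DELAY

In this section the two links are independent, as in [1].

### A. Exact Delay of BDF

The delay formula in [1] is derived by replacing the conditional law of the relay queue, given the source queue, by its marginal law. We show that for BDF this step loses nothing. Let the arrivals be Bernoulli with $0<\lambda<\min\{p/(1+p),q\}$, the stability range found in [1].

We use a one-slot form of the discrete Burke property [13]. For $\eta\in(\lambda,1)$, put
$$\theta=\frac{\lambda(1-\eta)}{\eta(1-\lambda)}.$$
Let $G,X,B$ be independent, where $\Pr\{G=j\}=(1-\theta)\theta^j$ for $j\ge0$, and $X,B$ are Bernoulli with means $\lambda,\eta$. Put $Y=B\mathbf 1\{G+X>0\}$. For $j\ge1$, we have $\Pr\{G+X=j\}=(\lambda/\eta)(1-\theta)\theta^{j-1}$. Substitution then shows that
$$(G+X-Y,\ Y)\overset{d}{=}(G,X).\tag{22}$$

Start the two queues independently, each with the law of $G+X$. Use $\eta_S=(1-\lambda)p$ at the source and $\eta_R=q$ at the relay.

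By (22), the relay's departure indicator $Y_R$ is Bernoulli$(\lambda)$ and is independent of the queue $G_R'$ that it leaves behind. The source has a service opportunity exactly when SR is ON and $Y_R=0$. This event has probability $\eta_S$, and it is independent of the pair formed by the source queue and $G_R'$.

Applying (22) again shows that the remaining source queue $G_S'$, the source's departure indicator $Y_S$, and $G_R'$ are independent. The next state $(G_S'+X(t),\,G_R'+Y_S)$ thus has the initial law. By irreducibility, this is the unique stationary law.

Let $W$ be the stationary FIFO delay. Under BDF, later arrivals do not affect earlier packets, so the argument for the distributional Little law [14] applies. Conditioning on the arrival slot of the $k$-th most recent packet gives
$$\Pr\{Q\ge k\}=\sum_{j\ge0}\lambda\Pr\{\mathrm{Bin}(j,\lambda)=k-1\}\Pr\{W>j\}=\Pr\{\mathrm{Bin}(W,\lambda)\ge k\}.$$
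Hence $\mathbb E\zeta^Q=\mathbb E\omega^W$, where $\omega=1-\lambda+\lambda\zeta$. Each queue contributes the factor
$$\frac{\omega(1-\theta)}{1-\theta\zeta}=\frac{\xi\omega}{1-(1-\xi)\omega},\qquad \xi=\frac{\eta-\lambda}{1-\lambda}.$$
This identifies the law of $W$.

*Theorem 4:* Let the links be independent, and let the arrivals be Bernoulli with $0<\lambda<\min\{p/(1+p),q\}$. Under BDF, the two stationary queue lengths are independent. The FIFO delay is distributed as the sum of two independent geometric variables on $\{1,2,\dots\}$, with parameters $((1-\lambda)p-\lambda)/(1-\lambda)$ and $(q-\lambda)/(1-\lambda)$. In particular, the formula of [1],
$$\overline W_{BDF}=\frac{1-\lambda}{(1-\lambda)p-\lambda}+\frac{1-\lambda}{q-\lambda},\tag{23}$$
is exact.

By Theorem 2, (23) is the minimum mean delay over all protocols exactly when (11) holds. Under (18), Remark 2 shows that for every $w$, $\Pr\{W>w\}$ is the smallest long-run expected fraction of packets with delay above $w$ among FIFO protocols.

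### B. Numerical Discussions

The stability limit $\min\{p/(1+p),q\}$ equals $\lambda_{\max}$ exactly when $q\le s$. Substituting $s=p(1-q)$ into this condition, (11) and (18) gives three nested regions. All three are empty for $q\ge1/2$. For $q<1/2$ they are as follows.

| BDF is optimal for | if and only if $p/q$ is at least | Limit as $q\to0$ | Least $p$ at $q=0.2$ |
|---|---|---|---|
| throughput | $1/(1-q)$ | $1$ | $0.25$ |
| mean delay | $\frac12\big(1+\sqrt{(5-q)/(1-q)}\big)$ | $(1+\sqrt5)/2$ | $\approx0.345$ |
| backlog distribution, all traffic | $(3-4q)/(1-q)$ | $3$ | $0.55$ |

Between the first two boundaries, the priority level is finite and falls quickly. At $q=0.2$, formula (1) gives $K=5,3,2,1$ for $p=0.26,\ 0.28,\ 0.30,\ 0.35$, respectively.

The relay position at which [1] evaluates the buffer gain has $p=q$. There $K=\infty$, so at every supportable positive load a protocol that observes both links has strictly smaller mean delay than BDF.

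## VI. CONCLUSION

For link states that are i.i.d. over slots, relay priority minimizes the mean delay under Bernoulli traffic exactly when $q(q+s)\le ps$. It is stochastically optimal for all traffic exactly when $q<s$ and $p(q+s)\ge4qs$. When the first condition fails, (1) gives the sharp relay backlog from which priority remains harmless, and shows when no such backlog exists.

We have not determined the optimal choices below that level. Also, the converse in Theorem 3 uses a batch of packets. It leaves open whether the stationary delay under Bernoulli traffic alone is stochastically minimal on a larger region.
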